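# CANTOR SETS OF SMOOTHING NUMBERS AND UNIVERSAL CONSISTENCY OF BOUNDED SERIES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider density estimators formed from the first $m_n$ terms of a uniformly bounded biorthonormal system on $[0,1]$, where $m_n\to\infty$ and $m_n/n\to0$. Some such system is universally $L_1$-consistent if and only if the range of $\{m_n\}$ does not contain finite Cantor sets of arbitrary height. In that case we construct an orthonormal basis, bounded by 3, which is universally consistent both in $L_1$ and pointwise. For pointwise universal consistency alone, we show that this condition is not necessary. However, when the gaps of the range are nondecreasing, a bounded orthonormal system with that property exists if and only if the range is Hadamard lacunary.

**Keywords:** Delta Estimators, Smoothing Sequence, Pointwise Universal Consistency, Bounded Orthonormal Systems, Lebesgue Functions.

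## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent observations with density $f$ with respect to a probability measure $\mu$. Let $\{a_k,b_k\}_{k\ge1}$ be a real biorthonormal system, so that $\int a_kb_l\,d\mu=\delta_{kl}$. The associated series estimator is the delta estimator

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{m_n}(x,X_i),\qquad K_m(x,z)=\sum_{k=1}^ma_k(x)b_k(z),$$

where the smoothing numbers $m_n$ are positive integers tending to infinity. We write $S=\{m_n:n\ge1\}$ for their range. The system is called *bounded* if

$$A=\sup_{k,x,z}|a_k(x)b_k(z)|<\infty .$$

The estimator is *universally $L_1$-consistent* if $E\|\widehat f_n-f\|_1\to0$ for every density $f$. It is weakly (strongly) *pointwise universally consistent*, or PUC, if for every density $f$ and almost every $x$ we have $\widehat f_n(x)\to f(x)$ in probability (almost surely). The bias is governed by

$$\alpha_mf(x)=\int K_m(x,z)f(z)\,\mu(dz),\qquad |\alpha|_mf(x)=\int |K_m(x,z)|f(z)\,\mu(dz),$$

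and $L_m=|\alpha|_m1$ is the Lebesgue function.

Vidal-Sanz (2004) gave sufficient conditions for PUC. The first assumption of his Theorem 3 is that the majorized operators $|\alpha|_m$ be *uniformly bounded in measure*, that is,

$$\lim_{y\to\infty}\ \sup_{\|f\|_1\le1}\ \mu\Big(\sup_{m\in S}|\alpha|_m|f|>y\Big)=0. \tag{1}$$

He pointed out that the trigonometric estimator is not PUC, and he related PUC to $L_1$-consistency through Scheffé's theorem. The aim of this paper is to find out how far these properties can be attained when we are free to choose the bounded system. The answer depends on the fine structure of $S$. Some restriction such as boundedness is needed for the question to arise, since the Haar system has no bias problem along any sequence.

For $S=\mathbb N$ the classical results are negative. Olevskii (1967, 1975) proved that the Lebesgue functions of a bounded orthonormal system have logarithmic growth on a set of positive measure. Kwapień and Szarek (1979) obtained estimates of this kind for biorthogonal systems. Bochkarev (1975) proved that every bounded orthonormal system has an integrable function whose expansion diverges on a set of positive measure; see Kazarian (1992) for the size of that set.

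Subsequences have been studied for particular systems. None restores almost everywhere convergence on $L_1$ for the trigonometric system (Gosselin, 1958), whereas the Walsh system along $S=\{2^j\}$ gives histograms. Konyagin (1993) found Walsh subsequences that converge almost everywhere on $L_1$ despite unbounded Lebesgue constants. Weisz, Xie and Yang (2026) characterize almost everywhere convergence of Walsh subsequences, and Tephnadze (2026) treats Vilenkin systems. We know of no earlier description of the sets $S$ along which *some* bounded system works. Ours uses the following notion.

**Definition 1** ***Height.*** *A Cantor set of height $0$ is a single integer. A Cantor set of height $h+1$ is a set $C$ of positive diameter which is the union of two Cantor sets of height $h$, its halves, each of diameter at most $\frac13\operatorname{diam}C$. The height $h(S)$ of a set of integers is the supremum of the heights of its Cantor subsets, with $h(\emptyset)=-1$.*

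The halves of $C$ are at distance at least $\frac13\operatorname{diam}C$, so a Cantor set of height $h$ has $2^h$ points. Height is a metric variant of the splitting number used by Bateman (2009) for directional maximal operators, which is tied to the lacunary sets of finite order of Sjögren and Sjölin (1981).

Let $\mu$ be Lebesgue measure on $[0,1]$, and let $m_n/n\to0$. Our main result, Theorem 5, says that $h(S)<\infty$ is necessary and sufficient for the existence of a bounded system with any one of three properties: condition (1), universal $L_1$-consistency, or consistency at every point for continuous densities. When $h(S)<\infty$, a single orthonormal basis bounded by 3 has all three and is PUC. This identifies exactly the subsequences to which Olevskii's unboundedness theorem extends.

Bochkarev's theorem turns out to have a strictly smaller range. We construct a set $S$ along which a bounded basis is PUC, although no bounded system satisfies (1) or is universally $L_1$-consistent. For PUC alone we obtain a complete criterion for orthonormal systems when the gaps of $S$ are nondecreasing, but not for arbitrary $S$. The table records whether a bounded orthonormal system with each property exists.

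| **Range $S$** | **Height** | **Universal $L_1$-consistency** | **Weak PUC** |
|---|---|---|---|
| Hadamard lacunary | finite | yes | yes |
| Integers with at most $r$ binary ones | finite | yes | yes |
| Nondecreasing gaps, not lacunary | infinite | no | no |
| Sums of distinct $u_i$, where $u_{i+1}\ge4u_i$ | infinite | no | no |
| The set of Theorem 4 | infinite | no | yes |

Section 2 proves lower bounds valid for all bounded systems. Section 3 contains the two constructions. Section 4 deals with the variation term and deduces the consistency theorems.

## 2. LOWER BOUNDS FOR THE BIAS TERM

In this section $\mu$ is any probability measure and the system is bounded. Note that $A\ge1$. We put $K_0=0$ and $\theta=1/(1536A^3)$.

The first result rests on an idea that goes back to Olevskii: blocks of different lengths contribute to the Lebesgue function at different levels of $|K_m|$.

**Theorem 1** ***Lebesgue Functions on a Cantor Set.*** *Let $C\subset\mathbb N$ be a Cantor set of height $h\ge1$ whose points are at least $\delta>0$ apart. Fix an integer $t_0\ge0$ and put $g_{t,x}=K_t(x,\cdot)-K_{t_0}(x,\cdot)$. Then, for all $x$ in a set of measure at least $\theta$,*

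$$2^{-h}\sum_{t\in C}\int\min\big(|g_{t,x}|,\ g_{t,x}^2/\delta\big)\,d\mu\ \ge\ \frac{\theta h}{3}. \tag{2}$$

*Consequently $\sup_{m\in S}\|L_m\|_1\ge\theta^2h(S)/3$. If $h(S)=\infty$, then $\sup_{m\in S}L_m=\infty$ on a set of measure at least $\theta$.*

**Proof.**

Step 1) Let $s<t$, $\ell=t-s$ and $G=K_t-K_s$. Since $|G|\le A\ell$ and $\int G(x,x)\,\mu(dx)=\ell$, we have $G(x,x)\ge\ell/2$ on a set of measure at least $1/(2A)$.

Orthonormalize $b_{s+1},\dots,b_t$, and let $R$ be the sum of the squares of the resulting functions. Then $\int R\,d\mu=\ell$, so $R\le4A\ell$ outside a set of measure at most $1/(4A)$. As $G(x,\cdot)$ lies in their span, the Cauchy–Schwarz inequality gives $G(x,x)^2\le R(x)\|G(x,\cdot)\|_2^2$. Therefore

$$\mu\Big(\|G(x,\cdot)\|_2^2\ge\frac{\ell}{16A}\Big)\ge\frac1{4A}. \tag{3}$$

Step 2) For $\rho>0$ define

$$q_\rho(g)=\min\Big(1,\ \frac1\rho\int\min(|g|,\rho)^2\,d\mu\Big).$$

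Then $q_\rho(g-g')\le2q_\rho(g)+2q_\rho(g')$.

Call *components* the sets of positive height obtained from $C$ by repeatedly taking halves, including $C$ itself. For a component $D$ put $\rho(D)=A\operatorname{diam}D$. If $s<t$ lie in different halves of $D$, then $|G|\le\rho(D)$ and $\ell\ge\rho(D)/(3A)$. By (3),

$$\int q_{\rho(D)}(g_{t,x}-g_{s,x})\,\mu(dx)\ge\frac1{4A}\cdot\frac1{48A^2}=8\theta .$$

Averaging over these pairs gives

$$\frac1{\#D}\sum_{t\in D}\int q_{\rho(D)}(g_{t,x})\,\mu(dx)\ge2\theta .$$

Each $t\in C$ belongs to exactly $h$ components. Hence

$$\Psi(x)=\frac1{h2^h}\sum_{t\in C}\sum_{D\ni t}q_{\rho(D)}(g_{t,x})$$

takes values in $[0,1]$ and has integral at least $2\theta$. Thus $\mu(\Psi\ge\theta)\ge\theta$.

Step 3) For fixed $t$, the numbers $\rho(D)$ with $D\ni t$ are at least $\delta$, and their successive ratios are at least 3. Let $y\ge0$. Summing geometric series, separately over $\rho(D)\le y$ and $\rho(D)>y$ for the first bound, we get

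$$\sum_{D\ni t}\frac{\min(y,\rho(D))^2}{\rho(D)}\le\min\Big(3y,\ \frac{3y^2}{2\delta}\Big).$$

So the left side of (2) is at least $h\Psi(x)/3$, which proves (2).

The remaining assertions follow with $t_0=0$. For the last one, note that the sets $\{\sup_{m\in S}L_m\ge\theta h/3\}$ decrease with $h$. ■

**Example 1** *For $S=\{1,\dots,N\}$ the height is of order $\log N$, and Theorem 1 gives the classical logarithmic bound. Now let $S$ consist of the positive integers with at most $r$ binary ones. The Walsh system has $L_m\le r$ on $S$, so $h(S)<\infty$. On the other hand, $S$ contains the Cantor set $\{4^{r}+\sum_{i<r-1}\varepsilon_i4^i:\varepsilon_i\in\{0,1\}\}$ of height $r-1$. The linear dependence on height in Theorem 1 therefore cannot be improved.*

To exclude almost everywhere convergence we need many Cantor sets of comparable size.

**Definition 2** ***Crowded sets.*** *The set $S$ is crowded if for every $h\ge1$ there is a $B$ with the following property. For every $J$ there are a number $N$ and $J$ Cantor subsets of $S$ of height $h$, lying in pairwise disjoint intervals, such that any two distinct points of the same subset are at a distance in $[N/B,N]$.*

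As in Bochkarev (1975), we test the kernels on random point masses. We estimate the relevant probability by the second moment method for mixtures of likelihood ratios (see Ingster and Suslina, 2003).

**Lemma 1** *For every $V\ge1$ there is an integer $J_0(V)$ with the following property. Let $k\in\mathbb N$ and $\gamma>0$. Let $g_p,\sigma_p$, $1\le p\le J_0(V)$, be functions such that the $g_p$ are pairwise orthogonal and*

$$\|g_p\|_2^2\le k,\qquad|\sigma_p|\le1,\qquad k\|\sigma_p\|_2^2\le V,\qquad\langle g_p,\sigma_p\rangle\ge\gamma .$$

*Let $\nu=k^{-1}\sum_{l=1}^k\varepsilon_l\delta_{Y_l}$, where the $Y_l$ have law $\mu$, the $\varepsilon_l$ are symmetric signs, and all are independent. Then*

$$\Pr\Big(\max_p\int g_p\,d\nu>\frac\gamma2-2\Big)\ge\frac1{12}.$$

**Proof.**

Put $r=\lceil e^V\rceil$. Colour each pair $\{p,q\}$ by $\lfloor k\langle\sigma_p,\sigma_q\rangle\rfloor$. There are at most $2V+2$ colours. By Ramsey's theorem, if $J_0(V)$ is large enough there is a monochromatic set of $2r+\lceil V\rceil$ indices.

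Bessel's inequality gives $\sum_p\langle\sigma_q,g_p\rangle^2\le V$ for every $q$. We can therefore choose from that set, one after another, $r$ disjoint pairs $(p_i,q_i)$ with $|\langle\sigma_{q_i},g_{p_i}\rangle|\le1$. The functions $u_i=(\sigma_{p_i}-\sigma_{q_i})/2$ satisfy

$$|u_i|\le1,\qquad k\|u_i\|_2^2\le V,\qquad\langle u_i,g_{p_i}\rangle\ge\frac{\gamma-1}2,\qquad k|\langle u_i,u_j\rangle|\le\frac12\quad(i\ne j).$$

Let $\Lambda_i=\prod_l(1+\varepsilon_lu_i(Y_l))$ and $\Lambda=r^{-1}\sum_i\Lambda_i$. These are probability densities, and $E\Lambda_i\Lambda_j=(1+\langle u_i,u_j\rangle)^k$. Hence $E\Lambda^2\le e^V/r+e^{1/2}<3$.

Under the density $\Lambda_i$ the pairs $(\varepsilon_l,Y_l)$ are independent, and each $Y_l$ still has law $\mu$. So $\int g_{p_i}d\nu$ has mean $\langle u_i,g_{p_i}\rangle$ and variance at most 1. By Chebyshev's inequality, the event $\mathcal A$ in the statement satisfies $E[\Lambda_iI_{\mathcal A}]\ge1/2$ for each $i$. Thus $1/2\le E[\Lambda I_{\mathcal A}]\le(3\Pr\mathcal A)^{1/2}$. ■

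**Theorem 2** ***Divergence along Crowded Sets.*** *Let $a_k=b_k=\phi_k$ be a bounded orthonormal system, and let $S$ be crowded. Then some density $f$ satisfies $\sup_{m\in S}|\alpha_mf|=\infty$ on a set of positive measure.*

**Proof.**

Otherwise, by linearity, $\sup_{m\in S}|\alpha_mf|<\infty$ a.e. for every $f\in L_1(\mu)$. We use Nikishin's theorem together with Banach's principle (García-Cuerva and Rubio de Francia, 1985, Chapter VI). They state that if the maximal function of a sequence of bounded linear operators on $L_1(\mu)$ is finite a.e. for every $f$, then it is of weak type $(1,1)$ outside a fixed set of arbitrarily small measure. So there are a set $\Omega$ with $\mu(\Omega)\ge1-\theta/4$ and a constant $M$ such that

$$\mu\Big(x\in\Omega:\sup_{m\in S}|\alpha_mf(x)|>y\Big)\le\frac{M\|f\|_1}y\qquad(y>0,\ f\in L_1(\mu)). \tag{4}$$

Take $h$ with $\gamma=\theta h/3>4$, and take $B$ from Definition 2. Put $V=2A^2B^2$ and choose $J\ge2J_0(V)/\theta$. Let $N$ and $C_1,\dots,C_J$ be as in that definition.

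Apply Theorem 1 to each $C_p$, with $t_0=\min C_p$ and $\delta=N/B$. There is a set $F$ with $\mu(F)\ge\theta/2$ such that each $x\in F$ satisfies (2) for at least $\theta J/2$ indices $p$.

Fix $x\in F$. For each such $p$ choose $g_p=g_{t,x}$, with $t\in C_p$, whose integral in (2) is at least $\gamma$. These functions involve disjoint sets of the $\phi_k$, so they are orthogonal, and $\|g_p\|_2^2\le AN$. The hypotheses of Lemma 1 hold with

$$k=\lceil AN\rceil\le2AN,\qquad\sigma_p=\operatorname{sgn}(g_p)\min(1,|g_p|/\delta).$$

Put $Z(x)=\max\{|\int K_t(x,z)\,\nu(dz)|:t\in C_1\cup\dots\cup C_J\}$. Each $g_p$ is a difference of two of these kernels, so

$$\Pr\big(Z(x)>\gamma/4-1\big)\ge1/12\qquad(x\in F). \tag{5}$$

Only a finite vector $\Phi=(\phi_1,\dots,\phi_m)$ enters $Z$. Almost surely each $\Phi(Y_l)$ is in the support of the law of $\Phi$, and is then a limit of vectors $\int\Phi f\,d\mu$ with $f$ a density. By (4) and Fatou's lemma, almost surely $\mu(x\in\Omega:Z(x)>y)\le M/y$.

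Integrating (5) over $F\cap\Omega$, which has measure at least $\theta/4$, we obtain $\theta/48\le M/(\gamma/4-1)$. This is false for large $h$. ■

## 3. BOUNDED BASES WITH POINTWISE UNIVERSAL UNBIASEDNESS

From now on $\mu$ is Lebesgue measure on $[0,1]$. We first describe the structure of sets of finite height.

**Lemma 2** *Let $T$ be a set of integers and $h\ge0$.*

1. *Let $I$ be a closed interval of length $L>0$, all of whose closed subintervals of length $5^{-h}L$ meet $T$. Then $T\cap I$ contains a Cantor set of height $h$ whose points are at least $5^{-h}L$ apart.*
2. *If $h(T)=h$, there is a point $\tau\in T$ such that $h(T\cap I)\le h-1$ for every interval $I$ with $\operatorname{dist}(I,\tau)\ge2|I|>0$.*

**Proof.**

Part 1 is trivial for $h=0$. For the induction step, apply it to the first and last fifths of $I$. The two resulting sets have diameter at most $L/5$ and are at least $3L/5$ apart.

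For Part 2, let $C_0\subset T$ be a Cantor set of height $h$ with least diameter, and take $\tau\in C_0$. Suppose that $T\cap I$ contains a Cantor set $C_1$ of height $h$. Then $\operatorname{diam}C_0\le\operatorname{diam}C_1$, and

$$\operatorname{diam}(C_0\cup C_1)\ge2|I|+\operatorname{diam}C_1\ge3\operatorname{diam}C_1 .$$

So $C_0\cup C_1$ has height $h+1$, a contradiction. ■

Let $\mathcal D_j$ be the space of functions constant on the dyadic cells of length $2^{-j}$, where the point 1 is included in the last cell. Its projection kernel is the histogram kernel $H_j(x,z)$, equal to $2^j$ when $x,z$ share a cell and to zero otherwise. We write $H_j$ also for the operator. The dyadic maximal function $f^*=\sup_jH_j|f|$ satisfies $\mu(f^*>y)\le\|f\|_1/y$ and $\|f^*\|_2\le2\|f\|_2$.

Let $w_0,w_1,\dots$ be the Walsh–Paley system, and put $W[e,e')=\operatorname{span}\{w_k:e\le k<e'\}$. If $2^i$ divides $e$, then $W[e,e+2^i)=w_e\mathcal D_i$, and we call this space a *packet*. A packet has an orthonormal basis of $2^i$ disjointly supported functions bounded by $2^{i/2}$. Its projection kernel has modulus $H_i$. The space $W[0,e)$ is an orthogonal sum of as many packets as $e$ has binary ones.

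A subspace of $\mathcal D_j$ has *cost at most $c$* if the modulus of its projection kernel is bounded by a sum of at most $c$ kernels $H_i$ with $i\le j$, repetitions allowed. Cost is subadditive under orthogonal sums and differences.

The obstacle to using the Walsh system itself is that the point $\tau$ of Lemma 2 may have a complicated binary expansion. We shift it to a simple one by placing two short groups of functions inside gaps of the set. These groups are never subdivided again, so the bound on the basis does not grow in the induction.

**Lemma 3** *Let $h\ge-1$, $N=2^j$, and $T\subset\{1,\dots,N-1\}$ with $h(T)\le h$. Then $\mathcal D_j$ has an orthonormal basis $\psi_1,\dots,\psi_N$ with $|\psi_k|\le3$ such that, for every $t\in T$, the span of $\psi_1,\dots,\psi_t$ has cost at most*

$$c_h=\sum_{i=0}^h(3i+15).$$

**Proof.**

We use induction on $h$. Multiplication by $w_e$ transfers the statement to any packet. For $h=-1$ take the Walsh basis.

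For the induction step we may assume $h(T)=h\ge0$. Let $\tau$ be given by Lemma 2. Replacing $T$ by $N-T$ and reversing the basis changes costs by at most one. It therefore suffices to obtain cost $c_h-1$ when $\tau\le N/2$. We regard $\psi_k$ as occupying the slot $[k-1,k]$, and put $Q=5^{h+1}$.

Step 1) *The shift.* Suppose first that $\tau\ge4Q$. Choose a power of two $u\ge1$ with $4Qu\le\tau<8Qu$, and an integer $r\in[u,2u)$ with $r\equiv\tau\pmod u$.

By Part 1 of Lemma 2, each of $[0,\tau]$ and $[\tau,2\tau]$ contains a closed interval of length $4u$ that misses $T$. Hence there are multiples $p,q$ of $u$ such that

$$G_1=[p,p+r]\subset[0,\tau],\qquad G_2=[q+r,q+4u]\subset[\tau,2\tau]$$

both miss $T$.

Reserve the packet $W[N-4u,N)$. Divide its $4u$ disjointly supported basis functions into groups of sizes $r$ and $4u-r$. To a group of size $l$ apply the orthogonal Hartley matrix

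$$l^{-1/2}\big(\cos(2\pi kk'/l)+\sin(2\pi kk'/l)\big)_{0\le k,k'<l}.$$

Both sizes are at least $u$, so the new functions are bounded by $(2/l)^{1/2}(4u)^{1/2}\le\sqrt8<3$. Place the two groups in the slots of $G_1$ and $G_2$ respectively. The span of the first group has cost at most one, as does the span of both.

Put $N'=N-4u$ and $\tau'=\tau-r$. The unfilled slots form the translates of

$$[0,p],\qquad[p,q],\qquad[q,N'] \tag{6}$$

by $0$, $r$ and $4u$, respectively. The numbers $p\le\tau'\le q$ are multiples of $u$ smaller than $16Qu$. Each therefore has at most $\lceil\log_2(16Q)\rceil\le3h+7$ binary ones.

If $\tau<4Q$, reserve nothing and put $N'=N$ and $p=q=\tau'=\tau$, with all translations zero. The same bound on binary ones holds.

Step 2) *The remaining slots.* Consider dyadic intervals $I=[e,e+2^i]$, where $i\ge0$ and $2^i$ divides $e$. Call $I$ admissible if it lies in one of the intervals (6) and either $|I|=1$ or $\operatorname{dist}(I,\tau')\ge2|I|$. The maximal admissible intervals tile $[0,N']$.

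Let $I$ be one of them and $\widetilde I$ its translate. Then $\operatorname{dist}(\widetilde I,\tau)\ge\operatorname{dist}(I,\tau')$. By the choice of $\tau$, the points of $T$ interior to $\widetilde I$ form a set of height at most $h-1$; this set is empty if $|I|=1$. Fill the slots of $\widetilde I$ with the basis of $W[e,e+|I|)$ that the induction hypothesis provides for this set. This completes an orthonormal basis of $\mathcal D_j$ bounded by 3.

Step 3) *The cost.* Let $t\in T$. Since $t$ lies in neither reserved interval, the slot $[t,t+1]$ belongs to some $\widetilde I$, with $I=[e,e+|I|]$. The span of the first $t$ functions is the orthogonal sum of three spaces:

- the space $W[0,e)$;
- a reserved part, of cost at most 1;
- a possibly empty initial part of the basis assigned to $I$, of cost at most $c_{h-1}$.

The dyadic parent of $I$ is not admissible. So it either has one of $p,q,N'$ in its interior, or lies at distance less than $4|I|$ from $\tau'$. Hence $|e-z|\le6|I|$ for some $z\in\{p,q,\tau',N'\}$.

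Round $z$ down to a multiple $z_0$ of $|I|$. Then $W[0,e)$ and $W[0,z_0)$ differ by at most six packets. If $z\in\{p,q,\tau'\}$, then $z_0$ has at most $3h+7$ binary ones. If $z=N'$, then $N-z_0$ is zero or a power of two, and $W[0,z_0)$ has cost at most 2.

The total cost is at most $(3h+7)+6+1+c_{h-1}=c_h-1$. ■

**Theorem 3** ***A Bounded Basis for Every Set of Finite Height.*** *Let $S\subset\mathbb N$ be infinite with $h=h(S)<\infty$, and put $c=16(h+1)^2$. There is an orthonormal basis $\{\phi_k\}$ of $L_2[0,1]$ with $|\phi_k|\le3$ such that, for each $m\in S$, $|K_m|$ is bounded by a sum of at most $c$ kernels $H_i$ with $2^i\le m$.*

*This basis satisfies (1). As $m\to\infty$ in $S$, we have $\alpha_mf\to f$ almost everywhere and in $L_1$ for every $f\in L_1$, and uniformly for every continuous $f$.*

**Proof.**

Take $\phi_1=w_0$. For $j\ge0$, let $\phi_{2^j+1},\dots,\phi_{2^{j+1}}$ be the basis of $W[2^j,2^{j+1})$ given by Lemma 3 for

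$$T=\{t:0<t<2^j,\ 2^j+t\in S\}.$$

Then $K_{2^j}=H_j$, so the system is complete. The kernel bound follows from $1+c_h\le c$.

For $m\in S$ we get $|\alpha|_m|f|\le cf^*$, which gives (1). Also, $\alpha_m$ has norm at most $c$ both on $L_1$ and for the supremum norm. If $g$ is a dyadic step function, then $\alpha_mg=g$ for all large $m$. The three convergence statements follow by approximating $f$ by such functions. ■

By Theorems 1 and 3, the infimum of $\sup_{m\in S}\|L_m\|_\infty$ over orthonormal bases bounded by 3 lies between a constant multiple of $h(S)$ and $16(h(S)+1)^2$.

When the height is infinite, domination by positive kernels as in (1) is impossible. Almost everywhere convergence can nevertheless survive through cancellation.

**Theorem 4** ***Pointwise Unbiasedness at Infinite Height.*** *There are a set $S$ with $h(S)=\infty$ and a rearrangement of the Walsh system such that $\alpha_mf\to f$ almost everywhere along $S$ for every $f\in L_1$. Moreover, $|K_m|\le\sum_{2^i\le2m}H_i$ for $m\in S$.*

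**Proof.**

Step 1) *The rearrangement.* For $j\ge0$, let block $j$ consist of the $3\cdot4^j$ functions $w_k$ with $4^j\le k<4^{j+1}$. The projection onto its span is $d_j=H_{2j+2}-H_{2j}$.

We order every run $R$ of $2^h-1$ consecutive nonnegative integers recursively. For $h\ge1$, write it in increasing order as $R',R'',v$, where $R'$ and $R''$ have $2^{h-1}-1$ elements each. List $R'$ in its recursive order, then $v$, then $R''$ in its recursive order.

Cut $\{0,1,2,\dots\}$ into successive runs $R_1,R_2,\dots$ of lengths $1,3,7,\dots$. List $w_0$ first, and then the blocks, run by run, in the order just defined. Let $S$ consist of 1 and the positions at which blocks end.

For $m\in S$, the kernel $K_m$ is $H_0$ plus a sum of distinct $d_j$ with $3\cdot4^j\le m$. Each $H_i$ then has coefficient $0$ or $\pm1$, which gives the kernel bound.

The $2^h$ positions bounding the blocks of $R$ form a Cantor set of height $h$. Indeed, those of $R'$ and of $R''$ have diameter at most $\sum_{j<v}3\cdot4^j<4^v$, and they are separated by $3\cdot4^v$. Hence $h(S)=\infty$.

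Step 2) *An $L_2$ bound.* Define families of sets by $\mathcal F(\emptyset)=\{\emptyset\}$ and

$$\mathcal F(R)=\mathcal F(R')\cup\{F\cup\{v\}:F\in\mathcal F(R'')\}.$$

By induction, every initial segment of $R$ in the recursive order is the disjoint union of an initial segment in the increasing order and a member of $\mathcal F(R)$.

For $f\in L_2$ put $U_Rf=\max_{F\in\mathcal F(R)}\sum_{j\in F}d_jf$. Then

$$U_Rf=\max\big(U_{R'}f,\ U_{R''}f+d_vf\big).$$

The function $U_{R''}f$ belongs to $\mathcal D_{2v}$, so it is orthogonal to $d_vf$. By induction,

$$\|U_Rf\|_2^2\le\|U_{R'}f\|_2^2+\|U_{R''}f\|_2^2+\|d_vf\|_2^2\le\sum_{j\in R}\|d_jf\|_2^2 .$$

Sums of the $d_j$ in increasing order telescope. Therefore $\alpha^Mf=\sup_{m\in S}|\alpha_mf|$ satisfies

$$\alpha^Mf\le f^*+\Big(\sum_h\big[(U_{R_h}f)^2+(U_{R_h}(-f))^2\big]\Big)^{1/2},$$

and so $\|\alpha^Mf\|_2\le4\|f\|_2$.

Step 3) *Weak type.* Let $f\in L_1$ and $y>\|f\|_1$. The dyadic Calderón–Zygmund decomposition gives $f=g+\sum_Ib_I$, with $\|g\|_2^2\le2y\|f\|_1$. Here the $b_I$ have mean zero and are supported on disjoint dyadic cells $I$ of total measure at most $\|f\|_1/y$.

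Every $H_ib_I$ vanishes off $I$, and hence so does $\alpha_mb_I$ for $m\in S$. Step 2 now gives $\mu(\alpha^Mf>y)\le33\|f\|_1/y$. This bound is trivial for $y\le\|f\|_1$. Dyadic step functions are reproduced by $\alpha_m$ for large $m$, so almost everywhere convergence follows by density. ■

## 4. THE VARIATION TERM AND UNIVERSAL CONSISTENCY

Standard moment bounds transfer these results to the estimator.

**Proposition 1** ***The Variation Term.*** *Let the system be bounded, let $m_n/n\to0$, and let $f$ be a density.*

1. *If $\widehat f_n(x)$ converges in probability to a finite limit, then $\sup_{m\in S}|\alpha_mf(x)|<\infty$.*
2. *If the system is orthonormal, then $E\|\widehat f_n-\alpha_{m_n}f\|_1\le(Am_n/n)^{1/2}$.*
3. *If $|K_m|\le c\sum_{2^i\le2m}H_i$ for $m\in S$, then $\widehat f_n(x)-\alpha_{m_n}f(x)\to0$ in probability wherever $f^*(x)<\infty$. The convergence is almost sure if $m_n(\log n)/n\to0$.*

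**Proof.**

In Part 1, the summands $K_{m_n}(x,X_i)/n$ are uniformly bounded. If the variance of $\widehat f_n(x)$ tended to infinity along a subsequence, Lindeberg's theorem would give $\Pr(|\widehat f_n(x)|\le y)\to0$ along it for every $y$. So the variances are bounded. Tightness and Chebyshev's inequality then bound the means.

Part 2 follows from

$$E\|\widehat f_n-\alpha_{m_n}f\|_2^2\le n^{-1}EK_{m_n}(X_1,X_1)\le Am_n/n .$$

In Part 3 we have $|K_m|\le4cm$. Since $H_i(x,z)^2=2^iH_i(x,z)$, Minkowski's inequality gives

$$\big(EK_m(x,X_1)^2\big)^{1/2}\le c\sum_{2^i\le2m}\big(2^if^*(x)\big)^{1/2}\le5c\,\big(mf^*(x)\big)^{1/2}.$$

By Bernstein's inequality, a deviation larger than $\varepsilon$ has probability at most $2\exp(-\kappa n/m_n)$, where $\kappa>0$ depends only on $c$, $\varepsilon$ and $f^*(x)$. This proves the first claim, and the Borel–Cantelli lemma gives the second. ■

**Theorem 5** ***Characterization of the Smoothing Sequences.*** *Let $\mu$ be Lebesgue measure on $[0,1]$. Let $m_n\to\infty$ with $m_n/n\to0$, and let $S$ be its range. The following statements are equivalent.*

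1. *$h(S)<\infty$.*
2. *Some bounded biorthonormal system satisfies (1).*
3. *Some bounded biorthonormal system gives a universally $L_1$-consistent estimator.*
4. *For some bounded biorthonormal system, $\widehat f_n(x)\to f(x)$ in probability for every continuous density $f$ and every $x\in[0,1]$.*
5. *Some orthonormal basis bounded by 3 has all the properties in 2, 3 and 4, and is weakly PUC.*

*If in addition $m_n(\log n)/n\to0$, the basis in 5 can be taken strongly PUC.*

**Proof.**

Statement 1 implies 5 by Theorem 3 and Parts 2 and 3 of Proposition 1, which also give strong consistency. Statement 5 contains 2, 3 and 4. We show that each of these implies 1.

Under 2, taking $f=1$ in (1) gives $\sup_{m\in S}L_m<\infty$ almost everywhere.

Under 3, Jensen's inequality gives $\alpha_{m_n}f\to f$ in $L_1$ for every density, and hence for every $f\in L_1$. By the Banach–Steinhaus theorem, the operator norms $\operatorname{ess\,sup}_z\int|K_m(x,z)|\,dx$ are bounded on $S$. Therefore $\sup_{m\in S}\|L_m\|_1<\infty$.

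Under 4, fix $x$. Continuous densities span $C[0,1]$, so by Part 1 of Proposition 1 the functionals $f\mapsto\alpha_mf(x)$, $m\in S$, are pointwise bounded on that space. Their norms are $L_m(x)$, so $\sup_{m\in S}L_m(x)<\infty$.

In each case Theorem 1 gives $h(S)<\infty$. ■

**Theorem 6** ***Pointwise Universal Consistency for Nondecreasing Gaps.*** *Under the assumptions of Theorem 5, write $S=\{s_1<s_2<\cdots\}$, and suppose that the gaps $\ell_j=s_{j+1}-s_j$ are nondecreasing. Then some bounded orthonormal system is weakly PUC if and only if*

$$\liminf_{j\to\infty}\frac{s_{j+1}}{s_j}>1. \tag{7}$$

*For such $S$, condition (7) is also equivalent to $h(S)<\infty$.*

**Proof.**

Let $C\subset S$ be a Cantor set of height $h\ge1$ with maximum $t$. Its right half has $2^{h-1}$ points in $[2t/3,t]$. Under (7), the number of points of $S$ in such intervals is bounded, so $h(S)<\infty$. By Theorem 5, finite height gives a bounded basis which is weakly PUC.

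Now suppose that a bounded orthonormal system is weakly PUC. By Part 1 of Proposition 1 and Theorem 2, $S$ is not crowded. Put

$$\beta=\sup_{\ell>0}\#\{j:\ell\le\ell_j\le2\ell\}.$$

Assume $\beta=\infty$. Gaps with lengths in $[\ell,2\ell]$ are consecutive. So for any $h$ and $J$ there are an $\ell$ and $J$ disjoint closed intervals of length $N=2\ell5^h$ in which every closed subinterval of length $2\ell$ meets $S$. Part 1 of Lemma 2 shows that $S$ is crowded, with $B=5^h$, a contradiction.

Hence $\beta<\infty$. Grouping the gaps by dyadic size gives $s_j-s_1\le2\beta\ell_j$, and (7) follows. ■

**Example 2** *No condition of sparsity on $S$ is sufficient. Let $u_i$ be positive integers with $u_{i+1}\ge4u_i$, and let $S$ consist of all nonempty finite sums of distinct $u_i$. Its counting function can tend to infinity as slowly as we wish. The subset sums of $u_1,\dots,u_h$ form a Cantor set $C_h$ of height $h$. Its translates $u_i+C_h$, $i>h$, are subsets of $S$ lying in disjoint intervals, so $S$ is crowded. If $m_n\to\infty$ has this range and $m_n/n\to0$, then no bounded orthonormal system is weakly PUC or universally $L_1$-consistent.*

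**Example 3** *Let $S$ be the set of Theorem 4, and let $m_n$ run through it so slowly that $m_n(\log n)/n\to0$. By Proposition 1, the rearranged Walsh estimator is strongly PUC. By Theorem 5, no bounded biorthonormal system used with these smoothing numbers satisfies (1) or is universally $L_1$-consistent. For this sequence, PUC is attainable with a bounded basis, but no choice of bounded system meets the conditions of Vidal-Sanz (2004, Theorem 3) or allows a passage from PUC to $L_1$-consistency.*
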